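\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{mathpazo,fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\ve}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\nnz}{\mathrm{nnz}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Route}{\textsc{Route}}

\title{An Approximation Algorithm for Mixed Positive Semidefinite Programming in Matrix Multiplication Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
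\maketitle

\begin{abstract}
A mixed positive semidefinite program asks for non-negative weights that make one sum of positive semidefinite matrices small and another one large. Fast width-independent algorithms have been missing when the matrices in the second sum do not commute. We show that a $(1+\ve)$ approximation of such a program of size $N$ reduces to $\poly(\log N,\frac1\ve)$ crude approximations of programs whose right-hand side has rank one. This gives two randomized algorithms. The first handles every program given in factored form, with dimension and total rank at most $N$, in $N^{\max(\omega,2.35)+o(1)}\poly(\frac1\ve)$ arithmetic operations. This is the current matrix multiplication time, and it does not depend on the width. The second handles covering constraints on the Laplacian of a graph in almost linear time. In particular it finds a reversible Markov chain on a given graph whose spectral gap is within a factor $1+\ve$ of the best possible, however small that gap is.
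\end{abstract}

\section{Introduction}

Luby and Nisan~\cite{LN} showed that positive linear programs can be approximated in a polylogarithmic number of iterations whatever their width, and Young~\cite{Young} did the same for linear programs with both packing and covering constraints. Jain and Yao~\cite{JY} obtained the first width-independent algorithm of this kind for a semidefinite packing constraint. Their class can now be solved in nearly linear time~\cite{PTZ,ALO}.

Semidefinite covering constraints have resisted this line of work. The sequel~\cite{JY12} considers only diagonal covering matrices. Jambulapati, Lee, Li, Padmanabhan and Tian~\cite{JLLPT} proposed an algorithm for the general case that would have needed polylogarithmically many matrix multiplications. They later withdrew the bound on the number of iterations, because it relied on a monotonicity property of scalars that matrices need not have. The problem is recorded as open, even for covering constraints alone, in~\cite[Section 5.5.2]{Ovs}.

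The programs in question have the following form, where $\le$ and $\ge$ between matrices refer to the L\"owner order.
\begin{center}
\begin{minipage}[t]{2.7in}
\centerline{\underline{Primal problem}}\vspace{-6mm}
\begin{align*}
\text{maximize:}\quad&\lambda\\
\text{subject to:}\quad&\textstyle\sum_{i=1}^m x_iP_i\le I,\\
&\textstyle\sum_{i=1}^m x_iC_i\ge\lambda B,\\
&x\ge0.
\end{align*}
\end{minipage}\hspace{8mm}
\begin{minipage}[t]{2.9in}
\centerline{\underline{Dual problem}}\vspace{-6mm}
\begin{align*}
\text{minimize:}\quad&\tr Z\\
\text{subject to:}\quad&\forall i:\ \tr C_iY\le\tr P_iZ,\\
&\tr BY\ge1,\\
&Y,Z\ge0.
\end{align*}
\end{minipage}
\end{center}
The matrices are real and, as in~\cite{PTZ,ALO}, are given by factors: $P_i=F_iF_i^T\ne0$ is $n'\times n'$, while $C_i=Q_iQ_i^T$ and $B=SS^T\ne0$ are $n\times n$. The case $n=1$ is the class of~\cite{JY}, and the case $n'=1$ is the class of covering programs. Let $R$ be the total number of columns of the $Q_i$, padded so that $R\ge m,n$. Let $\nnz\ge m+n+n'$ bound the number of non-zero entries in all factors. Let $N$ bound $n'$, $R$ and the total number of columns of $S$ and the $F_i$. Put $\bar\omega=\max(\omega,2.35)$, where $\omega<2.38$ is the exponent of matrix multiplication.

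We compute a primal solution within a factor $1+\ve$ of the optimum in
\[
\bigl(m^{1/3}\nnz+Rn^{\bar\omega-1}\bigr)\,N^{o(1)}\,\poly(\tfrac1\ve)\ \le\ N^{\bar\omega+o(1)}\,\poly(\tfrac1\ve)
\]
arithmetic operations (Theorem~\ref{thm:dense}). No width or condition number appears in this bound. The best earlier bound we know of without polynomial dependence on the width is $N^{\omega+1/2+o(1)}$, from the $\sqrt N$ Newton steps of an interior point method. The width-independent method of~\cite{EM} for pure programs takes about $n$ iterations. An exponent below $\omega$ would give a faster test for singularity of a matrix, as noted in~\cite{JLLPT}.

One example is the optimal diagonal preconditioner of a positive definite $n\times n$ matrix $SS^T$, for which $Q_i=e_i$ and $F_i=S^{-1}e_i$. We approximate it in time $n^{\bar\omega+o(1)}\poly(\frac1\ve)$. The algorithm of~\cite{JLMSST} takes time polynomial in the optimal condition number.

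When the $C_i$ are the edge Laplacians of a graph, and the packing constraints are polynomially bounded limits on edge weights, degrees and total cost, the time drops to $m^{1+o(1)}\poly(\frac1\ve)$ (Theorem~\ref{thm:graph}). This covers maximizing algebraic connectivity under a budget, and the fastest mixing Markov chain problem of Boyd, Diaconis and Xiao~\cite{BDX} with the spectral gap as objective. For the latter, the multiplicative weights algorithm of~\cite{LTW} needs a number of iterations inversely proportional to the optimal gap, which can be as small as about $1/n^2$.

Both results come from one reduction (Theorem~\ref{thm:reduction}). It is enough to handle $B=dd^T$, and to do so within a polylogarithmic factor. The reduction has $\poly(\log N,\frac1\ve)$ steps, and its other operations are packing programs and linear algebra. Our solvers for the rank-one case are sequential, so we do not claim the polylogarithmic depth sought in~\cite{JLLPT}. We have not tried to optimize the polynomial in $1/\ve$.

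The main difficulty is the following. Think of $x$ as a network that has to carry a matrix $D$ of demands. We would like to replace $D$ by $DG$, where $G$ is Gaussian with polylogarithmically many columns. A network chosen after seeing $G$ may carry $DG$ and nothing else. Our key lemma says that the \emph{expectation} of this network nevertheless carries all of $D$. A few samples need not approximate that expectation in every coordinate, and a covering constraint can fail because of a single coordinate. We therefore build a vector $z$ that nearly dominates some good network, and force new samples to exceed $z$ only slightly in Euclidean norm. The excess then has small variance, so a few samples halve it. After logarithmically many rounds the samples are bounded coordinatewise, and averaging works.

Several ingredients are borrowed. Random projections and flows are used to certify expansion in~\cite{KRV,AK}, with a loss of logarithmic factors. Turning a crude flow solver into an accurate one by smooth descent follows~\cite{Sherman,Zuzic}. Our general rank-one solver uses the width reduction of~\cite{CKMST} and lazy updates of an inverse~\cite{CLS,LV}, a combination used for $\ell_p$ regression in~\cite{AKPS}. It must also cope with the failure of monotonicity. Here we follow the principle behind the key lemma of Jain and Yao~\cite{JY}: under a monotone change, the large eigenspaces cannot move much unless the large eigenvalues change.

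Section~\ref{sec:alg} describes the algorithm and Section~\ref{sec:analysis} proves its optimality and its running time. The normalization and three technical proofs are in the Appendix.

\section{Algorithm}\label{sec:alg}

Write $P(x)=\sum_ix_iP_i$, $C(x)=\sum_ix_iC_i$ and $\PP=\{x\ge0:P(x)\le I\}$. The set $\PP$ is convex and closed under decreasing coordinates towards $0$. By Appendix~\ref{app:special} it suffices to treat the following special form.
\begin{enumerate}
\item $C(\one)$ is positive definite.
\item $\tr P_i=n'$ for all $i$. Hence $\PP\subseteq[0,1]^m$, and $x^\circ=N^{-2}\one$ lies in $\PP$.
\item Some $x^*\in\PP$ has $C(x^*)\ge B$. The task is to find $x\in\PP$ with $C(x)\ge B/(1+5\ve)$.
\end{enumerate}
We assume $\ve\le1/5$, and enlarge $N$ so that it exceeds $1/\ve$ and a suitable constant.

We write $\ip DW=\tr D^TW$. The symbol $\norm\cdot$ is the Euclidean or operator norm, $\norm\cdot_F$ is the Frobenius norm, and $\norm A_p$ is the Schatten norm of a matrix $A$. For $x>0$ let $H(x)=S^TC(x)^{-1}S$, so that $C(x)\ge B/\norm{H(x)}$. The \emph{energy} of a matrix or vector $D$ with $n$ rows is
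\[
\En_D(x)=\sup_W\ \bigl(2\ip DW-\ip W{C(x)W}\bigr).
\]
It equals $\tr D^TC(x)^{+}D$ if the columns of $D$ lie in the range of $C(x)$, and is infinite otherwise.

An \emph{$\alpha$-oracle} for a program, where $1\le\alpha\le N$, takes $d\in\mathbb R^n$ and returns one of the following.
\begin{itemize}
\item A \emph{solution}: $x\in\PP$ with $\En_d(x)\le\alpha$. Equivalently, $C(x)\ge dd^T/\alpha$.
\item A \emph{separator}: $\varphi\in\mathbb R^n$ with $\ip d\varphi=1$ and $\varphi^TC(x)\varphi\le1$ for all $x\in\PP$.
\end{itemize}

The oracle is called on refinements of the input. Let $z\ge x^\circ$, $r>0$, $L=\lceil\log_2N\rceil+1$ and $\tau_l=2^{1-l}r$. The \emph{$(z,r)$-refinement} has variables $y^0,\dots,y^L\in\mathbb R^m_{\ge0}$. With $x=\sum_{l=0}^Ly^l$, its covering matrix is $C(x)$ and its packing constraints are
\[
P(x)\le I,\qquad y^0\le z,\qquad y^l\le\tau_l\one\ \ (1\le l\le L),\qquad \sum_{l=1}^L\sum_{i=1}^m\tau_ly^l_i\le3r^2 .
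\]
This is again a mixed positive program, larger by a factor $O(L)$. Let $\PP(z,r)$ be the convex set of sums $x$ allowed by these constraints.

The algorithm is in Figure~\ref{fig:main}. It calls the procedure \Route\ of Figure~\ref{fig:route}, which handles demand matrices with few columns. Before a call, the variables of the refinement are rescaled to satisfy condition 2. Inside \Route, the symbols $N$ and $\PP$ refer to the program on which it is run.

\begin{figure}[!ht]
\noindent\hrulefill

{\small
\noindent{\bf Input:} A program in special form, $\ve$, and an $\alpha$-oracle for its refinements.

\noindent{\bf Output:} $x\in\PP$.
\begin{enumerate}
\item Let $q=\lceil\ve^{-1}\ln N\rceil$, $p=2q+1$, $\theta=\frac{\ve}{4p}$, $J=\lceil4\log_2N\rceil$, $\delta=\frac{\ve}{100(J+1)}$ and $k=\lceil c\,\delta^{-2}\ln N\rceil$, where $c$ is a large constant. Set $x=x^\circ$.
\item Repeat $\lceil16(2p+1)\ve^{-2}\ln N\rceil$ times:
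\begin{enumerate}
\item Let $H=H(x)$. Find $t$ with $\tr H^{2q}\le t\le(1+\frac\ve3)\tr H^{2q}$. Let $D=SH^q/\sqrt t$. The matrices $H$ and $D$ are only applied to vectors.
\item Set $z_0=x^\circ$. For $j=0,\dots,J$, with $r_j=2^{-j}N$ and $\nu_j=(1+20\delta)^j$:
\begin{enumerate}
\item Generate independent samples $x^1,\dots,x^k\in\PP(z_j,r_j)$. For each one, draw a matrix $G$ with $k$ columns and independent $\mathcal N(0,1/k)$ entries, and run \Route\ on the $(z_j,r_j)$-refinement with the matrix $DG/\sqrt{(1+\delta)\nu_j}$.
\item Set $z_{j+1}=z_j+\frac1k\sum_{l=1}^k(x^l-z_j)_+$.
\end{enumerate}
\item Let $\hat x$ be the average of the samples of round $J$, and $x'=(\hat x+\delta z_J)/(1+\delta(J+1))$.
\item Set $x\leftarrow(1-\frac\theta2)x+\frac\theta2x'$.
\end{enumerate}
\item Output $x$.
\end{enumerate}}
\noindent\hrulefill
\caption{Algorithm}\label{fig:main}
\end{figure}

\begin{figure}[!ht]
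\noindent\hrulefill

{\small
\noindent{\bf Input:} A program satisfying conditions 1 and 2, an $\alpha$-oracle for it, an $n\times k$ matrix $D$, and $\delta\le\frac1{100}$.
\begin{enumerate}
\item Let $\gamma=\frac{\ln(1+\delta)}{\ln(N^2/\delta)}$, $\zeta=\frac{\delta^2}{k\sqrt\alpha}$ and $\xi=\frac{\gamma\zeta^2}{28}$. Set $W=0$. With powers taken coordinatewise, define
\[
\mathcal A=\{x^{1-\gamma}:x\in\PP\},\qquad\Phi(W)=\max_{a\in\mathcal A}\ \ip W{C(a)W}.
\]
\item Repeat $\lfloor1/\xi\rfloor+1$ times:
\begin{enumerate}
\item Find $a\in\mathcal A$ with $\ip W{C(a)W}\ge(1-\frac\xi4)\Phi(W)$. Let $\Delta=D-C(a)W$.
\item Call the oracle on $\Delta_j/\zeta$ for each column $\Delta_j$ of $\Delta$.
\item If all $k$ answers are solutions, let $\tilde x$ be their average and return $(a+\delta\tilde x)/(1+4\delta)$.
\item Otherwise choose $j$ whose answer is a separator $\varphi$, and add $\frac{\gamma\zeta}{14}\varphi$ to column $j$ of $W$.
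\end{enumerate}
\item Return $0$.
\end{enumerate}}
\noindent\hrulefill
\caption{The procedure \Route}\label{fig:route}
\end{figure}

\section{Analysis}\label{sec:analysis}

We count operations on real numbers, including roots, powers and Gaussian samples. High probability means $1-N^{-c'}$ for any desired constant $c'$, and $\Ot$ hides powers of $\log N$. The oracles, the packing solver and the trace estimates are randomized and correct with high probability. We analyze the process in which any wrong answer of theirs is replaced by a right one. Since there are $\poly(N)$ calls, it agrees with the real process with high probability.

\subsection{Optimality}

We use three standard facts. The first is immediate from the two formulas for the energy.

\begin{fact}\label{fact:energy}
$\En_D(x)$ is jointly convex and lower semicontinuous in $(D,x)$, non-increasing in $x$, and additive over the columns of $D$. We have $\En_D(tx)=\En_D(x)/t$, and $\sqrt{\En_D(x)}$ obeys the triangle inequality in $D$. If the energy is finite then $\ip DW^2\le\En_D(x)\ip W{C(x)W}$.
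\end{fact}

\begin{fact}[Johnson--Lindenstrauss]\label{fact:jl}
Let $G$ have $k$ columns and independent $\mathcal N(0,1/k)$ entries, and let $0<\delta<1$. For a fixed matrix $A$, we have $\bigl|\norm{AG}_F^2-\norm A_F^2\bigr|\le\delta\norm A_F^2$ except with probability $2e^{-k\delta^2/8}$. For the parameters of Figure~\ref{fig:main} this probability is at most $\delta/N$.
\end{fact}

\begin{fact}[Two-point inequality~\cite{OD}]\label{fact:two}
For $1\le s\le2$ and real $u,v$,
\[
\Bigl(\tfrac12|u+v|^s+\tfrac12|u-v|^s\Bigr)^{1/s}\ge\sqrt{u^2+(s-1)v^2}.
\]
\end{fact}

We begin with \Route. The exponent $1-\gamma$ barely changes the set $\PP$, and the next lemma shows that it makes $\Phi$ smooth.

\begin{lemma}\label{lem:smooth}
For $x\in\PP$ we have $x\le x^{1-\gamma}\in(1+\delta)^2\PP$. If $a\in\mathcal A$ and $\ip W{C(a)W}\ge\Phi(W)-\xi$, then for all $V$,
\[
\Phi(W+V)\le\Phi(W)+2\ip{C(a)W}V+\tfrac7\gamma\Phi(V)+\xi .
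\]
\end{lemma}
\begin{proof}
Let $\tau=\delta N^{-2}$, so that $\tau^{-\gamma}=1+\delta$. Then $x\le x^{1-\gamma}\le\tau^{-\gamma}(x+\tau\one)=(1+\delta)(x+\delta x^\circ)$, which proves the first statement.

Write $a=x^{1-\gamma}$, take any $b=y^{1-\gamma}\in\mathcal A$, and let $c_i=\norm{Q_i^TW}_F^2$. Apply Fact~\ref{fact:two} with $s=1/(1-\gamma)$ and $u,v=(a_i\pm b_i)/2$. Since $s-1\ge\gamma$ and $\sqrt{1+t}\ge1+t/3$ on $[0,1]$,
\[
\Bigl(\frac{x_i+y_i}2\Bigr)^{1-\gamma}\ge\frac{a_i+b_i}2+\frac\gamma6\cdot\frac{(a_i-b_i)^2}{a_i+b_i},
\]
where $0/0=0$. Let $\Xi=\sum_ic_i(a_i-b_i)^2/(a_i+b_i)$. Multiplying by $c_i$, summing, and using $(x+y)/2\in\PP$ gives
\[
\ip W{C(b)W}\le2\Phi(W)-\ip W{C(a)W}-\tfrac\gamma3\Xi\le\Phi(W)+\xi-\tfrac\gamma3\Xi .
\]
By the inequality of arithmetic and geometric means,
\[
2\sum_i(b_i-a_i)\ip{Q_i^TW}{Q_i^TV}\le\tfrac\gamma3\Xi+\tfrac3\gamma\sum_i(a_i+b_i)\norm{Q_i^TV}_F^2\le\tfrac\gamma3\Xi+\tfrac6\gamma\Phi(V).
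\]
Expand $\ip{W+V}{C(b)(W+V)}$, insert these two bounds and $\ip V{C(b)V}\le\Phi(V)$, and maximize over $b$.
\end{proof}

Smoothness lets a crude oracle for one demand solve $k$ demands accurately.

\begin{lemma}\label{lem:route}
\Route\ always returns a point $x\in\PP$. If some $y\in\PP$ has $\En_D(y)\le1$, then $\En_D(x)\le1+9\delta$.
\end{lemma}
\begin{proof}
The first statement holds because $(1+\delta)^2+\delta\le1+4\delta$. Suppose $y$ exists. By Fact~\ref{fact:energy} and $y\le y^{1-\gamma}$ we have $\ip DW\le\sqrt{\Phi(W)}$. So $f(W)=\Phi(W)-2\ip DW$ is at least $-1$, and $f(W)\le0$ implies $\Phi(W)\le4$. Initially $f(W)=0$.

While $f(W)\le0$, the vector $a$ of Step 2(a) satisfies the hypothesis of Lemma~\ref{lem:smooth}. Let $s=\gamma\zeta/14$. The update $V$ of Step 2(d) has $\ip\Delta V=s\zeta$ and $\Phi(V)\le2s^2$. It changes $f$ by at most
\[
-2s\zeta+14s^2/\gamma+\xi=-\xi .
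\]
There are therefore at most $1/\xi$ updates, and the procedure returns in Step 2(c).

At that point $\tilde x$ is at least $1/k$ times each solution, so $\En_\Delta(\tilde x)\le k^2\alpha\zeta^2=\delta^4$. Hence
\[
\Phi(W)-\xi\le\ip W{C(a)W}=\ip DW-\ip\Delta W\le(1+\delta^2)\sqrt{\Phi(W)},
\]
which gives $\sqrt{\Phi(W)}\le1+\delta^2+\xi\le1+\delta$. Since $D=C(a)W+\Delta$,
\[\sqrt{\En_D(a+\delta\tilde x)}\le\sqrt{\ip W{C(a)W}}+\sqrt{\En_\Delta(\delta\tilde x)}\le1+2\delta .
\]
Finally $(1+2\delta)^2(1+4\delta)\le1+9\delta$.
\end{proof}

We come to the key lemma. It places no restriction on how $x$ depends on $G$, and $\En_D(x)$ may be infinite for every outcome.

\begin{lemma}\label{lem:key}
Fix $D$, and let $G$ be as in Figure~\ref{fig:main}. Let $x\in[0,1]^m$ be a random vector such that $\En_{DG}(x)\le\nu$ with probability at least $1-\delta$. Then
\[
\En_D(\Ex x)\le(1+6\delta)\nu .
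\]
\end{lemma}
\begin{proof}
Take $\tau>0$, and let $y=\Ex x+\tau\one$ and $W=C(y)^{-1}D$. These are not random. Put $c_i=\norm{Q_i^TW}_F^2$ and $E=\En_D(y)=\sum_iy_ic_i$. By Fact~\ref{fact:jl}, with probability at least $1-2\delta$ we have $\En_{DG}(x)\le\nu$ and
\[
(1-\delta)c_i\le\norm{Q_i^TWG}_F^2\le(1+\delta)c_i\quad\text{for all }i .
\]
On this event $\ip{DG}{WG}=\sum_iy_i\norm{Q_i^TWG}_F^2\ge(1-\delta)E$. By Fact~\ref{fact:energy},
\[
(1-\delta)^2E^2\le\nu\ip{WG}{C(x)WG}\le(1+\delta)\nu\sum_ix_ic_i .
\]
The last sum is always non-negative, and its expectation is at most $E$. So $(1-2\delta)(1-\delta)^2E^2\le(1+\delta)\nu E$, and thus $E\le(1+6\delta)\nu$. Now let $\tau\to0$.
\end{proof}

A refinement acts as a Euclidean bound on the excess over $z$.

\begin{claim}\label{claim:refine}
If $x\in\PP$ and $\norm{(x-z)_+}\le r$, then $x\in\PP(z,r)$. If $x\in\PP(z,r)$, then $\norm{(x-z)_+}\le\sqrt{3L}\,r$.
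\end{claim}
\begin{proof}
For the first part set $y^0=\min(x,z)$, and put $(x_i-z_i)_+$ into $y^l_i$ for the largest $l\le L$ with $(x_i-z_i)_+\le\tau_l$. Indices with $l<L$ contribute at most $2r^2$ to the last constraint. The others contribute at most $m\tau_L^2\le r^2$. For the second part,
\[
\norm{(x-z)_+}^2\le L\sum_{l\ge1}\norm{y^l}^2\le L\sum_{l\ge1}\sum_i\tau_ly^l_i\le3Lr^2 .\qedhere
\]
\end{proof}

The next lemma turns the expectation in Lemma~\ref{lem:key} into a vector that the algorithm actually holds.

\begin{lemma}\label{lem:design}
The vector $x'$ of Step 2(c) in Figure~\ref{fig:main} is positive and lies in $\PP$. With high probability $\En_D(x')\le1+\ve/3$.
\end{lemma}
\begin{proof}
Each $(x^l-z_j)_+$ lies in $\PP$. So $z_j\in(j+1)\PP$, which gives the first statement.

Call $z_j$ \emph{good} if some $y\in\PP$ has $\En_D(y)\le\nu_j$ and $\norm{(y-z_j)_+}\le r_j$. Since $C(x^*)\ge SS^T$, we have $\En_{SV}(x^*)\le\norm V_F^2$ for all $V$. In particular $\En_D(x^*)\le1$, and $z_0$ is good.

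Condition on a good $z_j$, with witness $y$. By Claim~\ref{claim:refine}, $y\in\PP(z_j,r_j)$. By Fact~\ref{fact:jl}, $\En_{DG}(y)\le(1+\delta)\nu_j$ with probability at least $1-\delta$. In that case Lemma~\ref{lem:route} gives $\En_{DG}(x^1)\le(1+9\delta)(1+\delta)\nu_j$. By Lemma~\ref{lem:key}, the mean $\bar x=\Ex x^1\in\PP$ satisfies
\[
\En_D(\bar x)\le(1+6\delta)(1+9\delta)(1+\delta)\nu_j\le\nu_{j+1}.
\]

Let $u^l=(x^l-z_j)_+$. Since $\bar x\le z_j+\Ex u^1$,
\[
\norm{(\bar x-z_{j+1})_+}\le\Bigl\lVert\Ex u^1-\frac1k\sum_lu^l\Bigr\rVert .
\]
The $u^l$ are independent and have norm at most $b=\sqrt{3L}\,r_j$. So the right side has expectation at most $b/\sqrt k$. By McDiarmid's inequality it exceeds $(1+s)b/\sqrt k$ with probability at most $e^{-s^2/2}$. With high probability it is at most $r_j/2$, and then $z_{j+1}$ is good with witness $\bar x$.

Thus $z_J$ is good with high probability, and the mean $\bar x$ of round $J$ has energy at most $\nu_{J+1}$. As $\sqrt{3L}\,r_J\le N^{-2}$, every sample of that round satisfies $0\le x^l\le z_J+x^\circ\le2z_J$. Hoeffding's inequality in each coordinate gives $\hat x+\delta z_J\ge\bar x$, except with probability $me^{-k\delta^2/2}$. Therefore
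\[
\En_D(x')\le(1+\delta(J+1))\,\nu_{J+1}\le e^{21\delta(J+1)}\le1+\ve/3 .\qedhere
\]
\end{proof}

It remains to pass from energies to the L\"owner order. No width appears here, because averaging $x$ with any non-negative vector can at most double $H(x)$.

\begin{theorem}\label{thm:opt}
The output $x$ of the algorithm lies in $\PP$, and with high probability $C(x)\ge B/(1+5\ve)$.
\end{theorem}
\begin{proof}
All iterates lie in $\PP$ by convexity. Assume the conclusion of Lemma~\ref{lem:design} in every iteration. It gives $\tr H^{2q}H(x')\le(1+\ve)\tr H^{2q}$.

Let $M=H(\frac{x+x'}2)-H$. Then $-H\le M\le H$, so $M=H^{1/2}KH^{1/2}$ with $\norm K\le1$. By operator convexity of the inverse, $M\le\frac12(H(x')-H)$, and the matrix $H_{\rm new}$ of the next iterate is at most $H+\theta M$. Expand $\tr(H+\theta HK)^p$ in powers of $\theta$. By H\"older's inequality, each product in the expansion has trace at most $\tr H^p$. Hence
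\[
\tr H_{\rm new}^p\le\tr H^p+p\theta\tr H^{2q}M+(p\theta)^2\tr H^p .
\]
Also $\tr H^{2q}\le N^{1/p}\tr H^p/\norm H_p$, and $N^{1/p}\le1+\ve$. If $\norm H_p\ge1+4\ve$, it follows that
\[
\tr H^{2q}M\le\frac12\Bigl(\frac{(1+\ve)^2}{1+4\ve}-1\Bigr)\tr H^p\le-\frac\ve2\tr H^p,
\]
and so $\tr H_{\rm new}^p\le(1-\ve^2/16)\tr H^p$.

Since $x^\circ\ge N^{-2}x^*$, initially $\tr H^p\le N^{2p+1}$. So some iterate has $\norm H_p<1+4\ve$. An iteration multiplies $\norm H_p$ by at most $(1-\theta/2)^{-1}$, and decreases it when it is at least $1+4\ve$. From that iterate on, $\norm H\le\norm H_p\le1+5\ve$.
\end{proof}

\subsection{Time complexity}

We first count the work outside the oracle, and then construct two oracles. We need the following results.

\begin{fact}[\cite{PTZ,ALO}]\label{fact:packing}
For $c\ge0$, a point of $\PP$ maximizing $\ip cx$ within a factor $1-\xi$ can be found with high probability in time $\nnz\cdot\poly(\log N,\frac1\xi)$.
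\end{fact}

\begin{fact}[\cite{LU}; see also~\cite{CLS}]\label{fact:mm}
For $0.31\le b\le1$, a matrix product with dimensions $n,n,n^b$ in any order takes $n^{\omega_b+o(1)}$ operations, where $\omega_b=2+(\omega-2)(b-0.31)/0.69$.
\end{fact}

\begin{fact}[\cite{Flow,BNW}]\label{fact:flow}
In a network with $m$ arcs and integer data bounded by $U$, a minimum cost flow and optimal dual potentials can be found with high probability in time $m^{1+o(1)}\polylog(U)$. The potentials are shortest path distances in the residual network.
\end{fact}

Step 2(a) of \Route\ is a packing program after linearization, as we verify in Appendix~\ref{app:deferred}.

\begin{lemma}\label{lem:concave}
Step 2(a) of \Route\ takes time $k\cdot\nnz\cdot\poly(\log N,\frac1\xi)$.
\end{lemma}

\begin{theorem}\label{thm:reduction}
Suppose the refinements of a mixed positive semidefinite program have an $\alpha$-oracle. Then a primal solution within a factor $1+\ve$ of the optimum can be found with high probability in $\poly(\alpha,\log N,\frac1\ve)$ steps. Each step is an oracle call, a linear system in some $C(x)$, a product of $S$ or $S^T$ with a vector, or a computation of time linear in the size of the factors $F_i$ and $Q_i$.
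\end{theorem}
\begin{proof}
Correctness follows from Theorem~\ref{thm:opt} and Appendix~\ref{app:special}. Every loop has length $\poly(\alpha,\log N,\frac1\ve)$. Applying $H^q$ to a vector takes $q$ linear systems. This gives $DG$, and by Fact~\ref{fact:jl} also the estimate $t$ of $\norm{H^q}_F^2$. The rest is Lemma~\ref{lem:concave}.
\end{proof}

\subsubsection*{General programs}

For the first oracle we reset $q=\lceil\log_2N\rceil$ and $p=2q+1$, and let $\eta=1/p$. The \emph{price} of variable $i$ at $x$ is
\[
\pi_i(x)=\tr P_iP(x)^{2q}\big/\tr P(x)^{2q}.
\]
By Fact~\ref{fact:jl}, all prices can be estimated from above within a factor $2$ in time $\Ot(\nnz)$. Prices control the growth of $P(x)$. They can move up and down as $x$ increases, but their running maxima remain affordable. Both statements are proved in Appendix~\ref{app:deferred}.

\begin{lemma}\label{lem:growth}
If $0\le y\le\eta x$, then $\norm{P(x+y)}_p\le\norm{P(x)}_p+4\sum_iy_i\pi_i(x)$.
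\end{lemma}

\begin{lemma}\label{lem:envelope}
There is $\kappa=\Theta(\log^4N)$ with the following property. If $x^\circ\le x^1\le\dots\le x^T$, $T\le N$ and $\norm{P(x^T)}\le N$, then $\sum_iy_i\max_t\pi_i(x^t)\le\kappa/2$ for all $y\in\PP$.
\end{lemma}

\begin{lemma}\label{lem:dense}
Every program satisfying conditions 1 and 2 has a $\polylog(N)$-oracle that runs in time $(m^{1/3}\nnz+Rn^{\bar\omega-1})N^{o(1)}$.
\end{lemma}
\begin{proof}
Assume $d\ne0$. Let $Q_i$ have $R_i$ columns, and set
\[
\beta_i=\max\Bigl(\frac1m,\frac{R_i}R\Bigr),\quad\rho=\lceil m^{1/3}\rceil,\quad\Lambda=\lceil6p\sqrt\kappa\ln N\rceil,\quad T=2\rho\Lambda,\quad\sigma=\frac1{\kappa\Lambda^2},
\]
and $\ell=\lceil\log_2T\rceil+1$. The oracle keeps an increasing vector $x$, initially $x^\circ$. It estimates the prices at every iterate, and $w_i$ denotes the largest estimate of $\pi_i$ so far. By Lemma~\ref{lem:envelope},
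\begin{equation}\label{eq:w}
\ip w{x'}\le\kappa\quad\text{for all }x'\in\PP,
\end{equation}
provided that there have been at most $N$ iterates and $\norm{P(x)}\le N$. The bounds below give both conditions inductively.

\emph{First phase.} While some $i$ has $x_iw_i<\beta_i$, multiply all such $x_i$ by $1+\eta$. By Lemma~\ref{lem:growth} a step adds at most $8\eta$ to $\norm{P(x)}_p$, which starts at most $1$. The products $x_iw_i$ never decrease, so an index changed in step $t$ was changed in all earlier steps. For this index,
\[
N^{-2}(1+\eta)^t=x_i\le\norm{P(x)}\le1+8\eta t .
\]
So the phase ends after $O(\log^2N)$ steps with $\norm{P(x)}_p=O(\log N)$. From then on $x_iw_i\ge\beta_i$ for all $i$.

\emph{Second phase.} Keep a delayed copy $y$ of $x$, initially equal to it, together with $C(y)^{-1}$. Let $\mu(y)=1/\En_d(y)$. This is the minimum of $\psi^TC(y)\psi$ subject to $\ip d\psi=1$. For $t=1,\dots,T$:
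\begin{enumerate}
\item If $\mu(y)\ge\sigma$, stop with $y$.
\item Compute the minimizer $\psi=\mu(y)C(y)^{-1}d$ and the numbers $a_i=\norm{Q_i^T\psi}/\sqrt{w_i}$.
\item Multiply each $x_i$ by $1+\eta\min(a_i/\rho,1)$.
\item Set $y_i=x_i$ if $a_i>\rho$. Also set $y_i=x_i$ if, for some $2^j$ dividing $t$, the value $\ln x_i$ grew by at least $\frac1{2\ell}$ in the last $2^j$ steps.
\end{enumerate}
Call a step \emph{wide} if some $a_i>\rho$, and \emph{narrow} otherwise. If the loop ends, return the average $\varphi$ of the vectors $\psi$ of the narrow steps.

The time since $y_i$ was last set is a union of at most $2\ell$ dyadic intervals, and in each of them $\ln x_i$ grew by less than $\frac1{2\ell}$. So $y\le x\le3y$, and in every step that does not stop,
\begin{equation}\label{eq:a}
\sum_ix_iw_ia_i^2=\psi^TC(x)\psi\le3\sigma .
\end{equation}

\emph{The solution.} Let $u=\norm{P(x)}_p$, so that $\ip wx\le\kappa u$ by~\eqref{eq:w}. By Lemma~\ref{lem:growth}, Cauchy--Schwarz and~\eqref{eq:a}, a step increases $u$ by at most
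\[
\frac{4\eta}\rho\sum_ix_iw_ia_i\le\frac{4\eta}\rho\sqrt{3\sigma\kappa u}\le\frac{7\sqrt u}{\rho\Lambda}.
\]
So $\sqrt u$ grows by at most $7$ in the whole phase, and $u\le u_0$ throughout for some $u_0=O(\log N)$. If the loop stops early, we return $y/u_0\in\PP$. Its energy is at most $u_0/\sigma=\polylog(N)$.

\emph{The separator.} The value $\mu(y)$ never decreases. Consider a wide step with $a_i>\rho$, and let $y'$ and $\psi'$ be the next copy and minimizer. Then $y'\ge y$ and $y_i'\ge(1+\eta)y_i$. Since $\psi^TC(y)(\psi'-\psi)=0$,
\[
\mu(y')-\mu(y)\ge y_i\norm{Q_i^T(\psi'-\psi)}^2+\eta y_i\norm{Q_i^T\psi'}^2\ge\frac\eta2y_iw_ia_i^2\ge\frac{\eta\rho^2}{6m}\ge\frac\eta{6\rho}.
\]
So there are at most $1+6\rho\sigma/\eta\le\rho\Lambda$ wide steps, and a full loop has at least $\rho\Lambda$ narrow ones.

A narrow step multiplies $x_i$ by at least $\exp(\eta a_i/(2\rho))$, and $x_i$ grows by at most $N^3$ in total. The average of $a_i$ over the narrow steps is therefore at most $6p\ln N/\Lambda\le\kappa^{-1/2}$. Hence $\norm{Q_i^T\varphi}^2\le w_i/\kappa$ for the final $w$. By~\eqref{eq:w} and $\ip d\varphi=1$, the vector $\varphi$ is a separator.

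\emph{Running time.} Apart from maintaining $C(y)^{-1}$, the steps cost $\Ot(m^{1/3}(\nnz+n^2))$ in total, and $m^{1/3}n^2\le Rn^{4/3}$. The first inverse costs $Rn^{\omega-1+o(1)}$.

Since $R_i\le Rx_iw_i$, inequality~\eqref{eq:a} gives $\sum_iR_i(a_i/\rho)^2\le R/\rho^2$. If $g_i$ is the growth of $\ln x_i$ over $2^j$ steps, the triangle inequality then gives $\sum_iR_ig_i^2\le4^jR/\rho^2$. Let $s=\min(R,4^jR/\rho^2)$. When $2^j$ is the largest power of two dividing $t$, the indices reset in step $t$ therefore own $\Ot(s)$ columns. There are at most $T/2^j=\Ot(\sqrt{R/s})$ such steps, and $s\ge n^{1/3}/4$.

If $s\ge n$, we update $C(y)$ and invert it again. For this $j$ the total cost is $\sqrt{Rs}\,n^{\omega-1}N^{o(1)}$. Otherwise we may take $s=n^b$ with $\frac13\le b\le1$, and we use the Woodbury identity. By Fact~\ref{fact:mm} the total cost is
\[
\sqrt{R/n}\cdot n^{(1-b)/2+\omega_b}N^{o(1)}.
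\]
The exponent is affine in $b$. It equals $\omega$ at $b=1$ and is less than $2.35$ at $b=\frac13$. Summing over the $O(\log N)$ values of $j$ completes the proof.
\end{proof}

A linear system in $C(x)$ costs $Rn^{\omega-1+o(1)}$, and a refinement increases $m$, $R$ and $\nnz$ by a factor $O(\log N)$. So Theorem~\ref{thm:reduction} and Lemma~\ref{lem:dense} give our first bound.

\begin{theorem}\label{thm:dense}
For every mixed positive semidefinite program in factored form, a primal solution within a factor $1+\ve$ of the optimum can be found with high probability in
\[
\bigl(m^{1/3}\nnz+Rn^{\bar\omega-1}\bigr)\,N^{o(1)}\,\poly(\tfrac1\ve)
\]
arithmetic operations. In particular $N^{\bar\omega+o(1)}\poly(\frac1\ve)$ operations suffice.
\end{theorem}

\subsubsection*{Programs on graphs}

A \emph{graph program} has a variable $x_e$ for each of the $m$ edges of a connected graph, and $C(x)$ is the Laplacian with weights $x$. We work on the space orthogonal to the all-ones vector, which must contain the columns of $S$. The packing constraints are
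\[
x_e\le u_e\ \text{ for each edge }e,\qquad\sum_{e\ni v}x_e\le b_v\ \text{ for each vertex }v,\qquad\sum_ec_ex_e\le1,
\]
with all $u_e,b_v,c_e$ between $m^{-O(1)}$ and $m^{O(1)}$. We assume that $S$ has $O(m)$ columns and that $S$ and $S^T$ can be applied in time $O(m)$. Here the oracle is a single minimum cost flow computation.

\begin{lemma}\label{lem:graph}
The refinements of a graph program used in Figure~\ref{fig:main} have an $O(\log N)$-oracle that runs in time $m^{1+o(1)}\polylog(N)$.
\end{lemma}
\begin{proof}
Measure the variables in their original units. A refinement replaces each edge by $L+1$ parallel copies. Relax the bound $u_e$ on the sum of the copies to the same bound on each copy. This enlarges the feasible set by a factor of at most $L+1$, so it suffices to give an $O(1)$-oracle for the relaxed program.

That program lives on a multigraph. It has one bound $u_e$ per edge, the degree bounds, and two budgets $c$ and $c'$. Its non-zero data lie between $N^{-O(1)}$ and $N^{O(1)}$. Write its feasible set as $\PP=\{x\ge0:Ax\le\one\}$. Each column of $A$ has at most five non-zero entries.

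By Thomson's principle, $\En_d(x)$ is the minimum of $\sum_ef_e^2/x_e$ over flows $f$ that route $d$. Put
\[
s_j=\sum_e\sqrt{A_{je}}\,|f_e|,\qquad\Gamma(f)=\sum_js_j^2 .
\]
For $x\in\PP$, Cauchy--Schwarz in each row gives $\Gamma(f)\le5\sum_ef_e^2/x_e$. Conversely, given $f$, let $x_e=\min_{j:A_{je}>0}|f_e|/(\sqrt{A_{je}}\,s_j)$, with $x_e=0$ if $f_e=0$. Then $x\in\PP$ and $\sum_ef_e^2/x_e\le\Gamma(f)$.

Build a network with nodes $v,v^+,v^-$ for each vertex $v$, and with the demands placed on the nodes $v$. Sending $t$ units along $v\to v^+$ or $v^-\to v$ costs $t^2/b_v$. For an edge $e=\{v,v'\}$ there are arcs $v^+\to v'^-$ and $v'^+\to v^-$, each of cost $t^2/u_e+(\sqrt{c_e}+\sqrt{c'_e})t$. A flow $f$ in the multigraph gives a network flow of cost at most $\Gamma(f)+2\sqrt{\Gamma(f)}$. A network flow of cost $K$ gives a flow $f$ with $\Gamma(f)\le2K+K^2$.

Let $M=N^{O(1)}$ be a sufficiently large power of two, and give every arc capacity $M$. Replace each arc cost $g$ by the piecewise linear function $\hat g$ with $\hat g(0)=0$ and breakpoints $0,\frac1M,\frac2M,\frac4M,\dots,M$. Its slope on a piece is the derivative of $g$ at the right endpoint, rounded up to a power of two. Then $\hat g$ is convex and $g\le\hat g\le4g+N^{-2}$. With one parallel arc per piece, this is a minimum cost flow problem whose data are integers of size $N^{O(1)}$ after scaling. Let $V(d)$ be its value.

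Let $\mathcal D$ be the set of demands with energy at most $1$ for some $x\in\PP$. Its support function is $h(\psi)=\max_{x\in\PP}\sqrt{\psi^TC(x)\psi}$. By the comparisons above, $V\le K_0$ on $2\mathcal D$ for an absolute constant $K_0$.

If $\sum_v|d_v|>M/2$, then $d/\norm d^2$ is a separator, since $\norm{C(x)}\le N^{O(1)}$ on $\PP$. Otherwise round $d$ to a vector $\hat d$ of multiples of $1/M$ with sum zero. It can be routed along a spanning tree. For large $M$, the difference $d-\hat d$ has energy at most $1$ at a fixed point $y=N^{-O(1)}\one$ of $\PP$. Solve the flow problem for $\hat d$ by Fact~\ref{fact:flow}.

If $V(\hat d)\le K_0$, the optimal flow gives $x\in\PP$ with $\En_{\hat d}(x)=O(1)$. Then $(x+y)/2$ is a solution for $d$. If $V(\hat d)>K_0$, let $\psi$ be the optimal potentials on the original vertices. They satisfy $V(d')\ge V(\hat d)+\ip\psi{d'-\hat d}$ for all demands $d'$. Letting $d'$ range over $2\mathcal D$ gives
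\[
2h(\psi)<\ip\psi{\hat d}\le\ip\psi d+h(\psi).
\]
So $\psi/\ip\psi d$ is a separator.
\end{proof}

\begin{theorem}\label{thm:graph}
For every graph program, a primal solution within a factor $1+\ve$ of the optimum can be found with high probability in time $m^{1+o(1)}\poly(\frac1\ve)$.

In particular, let $\pi$ be a distribution on the vertices with entries at least $m^{-O(1)}$. In the same time one can find a Markov chain on the graph, reversible with respect to $\pi$ and with self-loops allowed, whose spectral gap $1-\lambda_2$ is within a factor $1+\ve$ of the largest possible.
\end{theorem}
\begin{proof}
Combine Theorem~\ref{thm:reduction} with Lemma~\ref{lem:graph}. For the linear systems use the solver of~\cite{ST}, which achieves relative error $\iota$ in the $C(x)$-norm in time $\Ot(m\log\frac1\iota)$. It applies $H$ to a vector $g$ with error at most $\iota\norm H\norm g$. Take $\iota$ to be a small enough inverse polynomial in $N$.

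Since $\tr H^{2q}\ge\norm H^{2q}$, the effect on the trace estimates is negligible. For the same reason, with high probability the computed matrix $DG$ is off by $SV$ with $N^2\norm V_F^2\le\delta^3$. This error has energy at most $\delta^2$ at $\delta x^\circ$, and $x^\circ$ belongs to every $\PP(z_j,r_j)$. Mix $x^\circ$ with weight $\delta$ into each output of \Route, and into the witness $y$ in the proof of Lemma~\ref{lem:design}. By Fact~\ref{fact:energy}, that proof then loses only further factors $1+O(\delta)$ per round. These are absorbed by changing the constants in Figure~\ref{fig:main}.

For the second statement take $b_v=\pi_v$, $u_e=c_e=1$ and $S=(I-\pi\one^T)\mathrm{Diag}(\pi)^{1/2}$, so that $B=\mathrm{Diag}(\pi)-\pi\pi^T$. The feasible $x$ correspond to the reversible chains that move from $v$ along $e$ with probability $x_e/\pi_v$. The spectral gap of such a chain is the largest $\lambda$ with $C(x)\ge\lambda B$.
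\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AKPS} D. Adil, R. Kyng, R. Peng and S. Sachdeva. Iterative refinement for $\ell_p$-norm regression. SODA 2019.
\bibitem{ALO} Z. Allen-Zhu, Y. T. Lee and L. Orecchia. Using optimization to obtain a width-independent, parallel, simpler, and faster positive SDP solver. SODA 2016. arXiv:1507.02259.
\bibitem{AK} S. Arora and S. Kale. A combinatorial, primal-dual approach to semidefinite programs. STOC 2007.
\bibitem{BNW} A. Bernstein, D. Nanongkai and C. Wulff-Nilsen. Negative-weight single-source shortest paths in near-linear time. FOCS 2022.
\bibitem{Bhatia} R. Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\bibitem{BDX} S. Boyd, P. Diaconis and L. Xiao. Fastest mixing Markov chain on a graph. \emph{SIAM Review} 46, 2004.
\bibitem{Flow} L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. FOCS 2022.
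\bibitem{CKMST} P. Christiano, J. Kelner, A. M\k{a}dry, D. Spielman and S.-H. Teng. Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. STOC 2011.
\bibitem{CLS} M. B. Cohen, Y. T. Lee and Z. Song. Solving linear programs in the current matrix multiplication time. STOC 2019.
\bibitem{EM} K. Elbassioni and K. Makino. Finding sparse solutions for packing and covering semidefinite programs. arXiv:1809.09698.
\bibitem{IMH} O. Ibarra, S. Moran and R. Hui. A generalization of the fast LUP matrix decomposition algorithm and applications. \emph{Journal of Algorithms} 3, 1982.
\bibitem{JY} R. Jain and P. Yao. A parallel approximation algorithm for positive semidefinite programming. FOCS 2011. arXiv:1104.2502.
\bibitem{JY12} R. Jain and P. Yao. A parallel approximation algorithm for mixed packing and covering semidefinite programs. arXiv:1201.6090.
\bibitem{JLLPT} A. Jambulapati, Y. T. Lee, J. Li, S. Padmanabhan and K. Tian. Positive semidefinite programming: mixed, parallel, and width-independent. STOC 2020. See the error notice in arXiv:2002.04830.
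\bibitem{JLMSST} A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford and K. Tian. Structured semidefinite programming for recovering structured preconditioners. NeurIPS 2023.
\bibitem{KRV} R. Khandekar, S. Rao and U. Vazirani. Graph partitioning using single commodity flows. \emph{Journal of the ACM} 56, 2009.
\bibitem{LTW} L. C. Lau, K. C. Tung and R. Wang. Fast algorithms for directed graph partitioning using flows and reweighted eigenvalues. SODA 2024.
\bibitem{LU} F. Le Gall and F. Urrutia. Improved rectangular matrix multiplication using powers of the Coppersmith--Winograd tensor. SODA 2018.
\bibitem{LV} Y. T. Lee and S. Vempala. Tutorial on the robust interior point method. arXiv:2108.04734.
\bibitem{LN} M. Luby and N. Nisan. A parallel approximation algorithm for positive linear programming. STOC 1993.
\bibitem{OD} R. O'Donnell. \emph{Analysis of Boolean Functions}, Chapter 9. Cambridge University Press, 2014.
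\bibitem{Ovs} M. Ovsiankin. Computation and applications of Euclidean and normed representations of massive data. arXiv:2609.06329.
\bibitem{PTZ} R. Peng, K. Tangwongsan and P. Zhang. Faster and simpler width-independent parallel algorithms for positive semidefinite programming. arXiv:1201.5135, revised 2016.
\bibitem{Sherman} J. Sherman. Nearly maximum flows in nearly linear time. FOCS 2013.
\bibitem{ST} D. Spielman and S.-H. Teng. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. \emph{SIAM Journal on Matrix Analysis and Applications} 35, 2014.
\bibitem{Young} N. E. Young. Sequential and parallel algorithms for mixed packing and covering. FOCS 2001.
\bibitem{Zuzic} G. Zuzic. A simple boosting framework for transshipment. ESA 2023.
\end{thebibliography}

\appendix

\section{Reduction to the special form}\label{app:special}

Let $Q=[Q_1\cdots Q_m]$. If a column of $S$ is outside the range of $Q$, the optimum is $0$. This can be tested on one Gaussian combination of the columns. Otherwise we may restrict all covering matrices to the range of $Q$, which gives condition 1. For a general program, find a maximal independent set of rows of $Q$ in $Rn^{\omega-1+o(1)}$ operations~\cite{IMH}, and delete the other rows from $Q$ and $S$. For a graph program the range is already known.

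Condition 2 is obtained by rescaling each variable. It gives $\norm{P_i}\ge1$, so $\PP\subseteq[0,1]^m$. It also gives $\tr P(x^\circ)\le1$, so $x^\circ\in\PP$.

The optimum therefore lies between $N^{-2}\lambda_0$ and $\lambda_0=1/\norm{H(\one)}$. For $x>0$ and $q$ as in Figure~\ref{fig:main}, the number $\norm{H(x)^q}_F^{1/q}$ is within a factor $1+\ve$ of $\norm{H(x)}$, and Fact~\ref{fact:jl} estimates it. So we can list $O(\ve^{-1}\log N)$ values of $\lambda$, one of which is at most the optimum and within a factor $1+\ve$ of it. For that value, condition 3 holds with $\sqrt\lambda\,S$ in place of $S$.

Run the algorithm for every listed value. Each run ends within the stated time and returns a positive $x\in\PP$, whether or not condition 3 holds. Keep the $x$ with the smallest estimate of $\norm{H(x)}$. It is optimal within a factor $1+O(\ve)$, and we rescale $\ve$.

\section{Deferred proofs}\label{app:deferred}

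\begin{proof}[Proof of Lemma~\ref{lem:concave}]
Compute $c_i=\norm{Q_i^TW}_F^2$. We must maximize $\sum_ic_ix_i^{1-\gamma}$ over $\PP$, and the maximum is at least $N^{-2}\sum_ic_i$.

Let $\xi'=\xi/12$. Interpolate $t^{1-\gamma}$ linearly at $0$ and at the points $(1+\xi')^{-j}$, $j\ge0$, down to the first one below $(\xi'N^{-2})^2$. The interpolant is concave. Since $\gamma\le\frac12$, it lies between $(1-\xi')t^{1-\gamma}-\xi'N^{-2}$ and $t^{1-\gamma}$ on $[0,1]$.

Split $x_i$ into one variable per piece, bounded by the length of the piece, with profit $c_i$ times its slope. By concavity, the largest profit with a given sum $x_i$ is $c_i$ times the interpolant at $x_i$. This is a packing program that is larger by a factor $O(\xi^{-1}\log(N/\xi))$. Solving it within $1-\xi'$ by Fact~\ref{fact:packing} gives total relative loss at most $3\xi'=\xi/4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
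Let $A=P(x)$, and write $P(y)=\eta A^{1/2}KA^{1/2}$ with $0\le K\le I$. The Lieb--Thirring inequality~\cite{Bhatia} states that $\tr(A^{1/2}YA^{1/2})^p\le\tr A^pY^p$ for $Y\ge0$. Since $(1+\eta t)^p\le1+2t$ on $[0,1]$,
\[
\tr P(x+y)^p\le\tr A^p(I+\eta K)^p\le\tr A^p+2p\tr A^{2q}P(y).
\]
By concavity of the $p$-th root, the norm grows by at most $2\tr A^{2q}P(y)/\norm A_p^{2q}$. Finally $\tr A^{2q}\le N^{1/p}\norm A_p^{2q}\le2\norm A_p^{2q}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:envelope}]
Let $A'\ge A\ge0$. If $v$ is a unit eigenvector of $A$ with eigenvalue $a$, Jensen's inequality gives $v^TA'^qv\ge(v^TA'v)^q\ge a^q$. Hence $\tr A'^qA^q\ge\tr A^{2q}$, that is,
\begin{equation}\label{eq:move}
\tr(A'^q-A^q)^2\le\tr A'^{2q}-\tr A^{2q}.
\end{equation}

Let $Y_t=P(x^t)^q$. The numbers $\tr Y_t^2$ are non-decreasing and lie in $[N^{-4q},N^{2q+1}]$. Split the times into $O(\log^2N)$ stretches, in each of which these traces lie in some interval $[h,2h]$.

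Within a stretch we use the dyadic decomposition of Rademacher and Menshov. Number the times from $0$. For a dyadic interval $\mathcal I=(s,t]$ inside the stretch, put $Y_{\mathcal I}=Y_t-Y_s$. There are $\ell=O(\log N)$ possible lengths. By~\eqref{eq:move}, the sum of $\tr Y_{\mathcal I}^2$ over the intervals of one length is at most $h$. Each $Y_t$ is $Y_0$ plus at most $\ell$ of the $Y_{\mathcal I}$. By Cauchy--Schwarz,
\[
\frac{Y_t^2}{\tr Y_t^2}\le Z:=\frac{\ell+1}h\Bigl(Y_0^2+\sum_{\mathcal I}Y_{\mathcal I}^2\Bigr),\qquad\tr Z\le(\ell+1)(\ell+2).
\]
So $\pi_i(x^t)\le\tr P_iZ$ throughout the stretch. For $y\in\PP$ we have $\sum_iy_i\tr P_iZ\le\tr Z=O(\log^2N)$. Adding over the stretches proves the lemma.
\end{proof}

\end{document}
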